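\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{The discrete Fourier transform:\\ A Burgess-type bound for the canonical eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Fourier transform (DFT) of odd prime length $p$ has a canonical basis of eigenfunctions, formed by the character vectors of a maximal torus in the Weil representation. We show that these functions oscillate below the P\'olya--Vinogradov length $\sqrt p$. More precisely, for every maximal torus, split or non-split, and every character other than the quadratic one, the character vector has power-saving cancellation on all intervals of length at least $p^{1/2-1/120+\eps}$, uniformly under twists by real quadratic phases. This also gives a power saving for the supremum of its Husimi function. The main tool is an estimate for a class of trace functions, including Kloosterman sums, evaluated at any binary quadratic polynomial with non-degenerate quadratic part. It is non-trivial on squares of side $p^{3/8+\eps}$.
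\end{abstract}

\section{Introduction}

Let $p$ be an odd prime, and write $e(x)=e^{2\pi ix}$ and $\psi(x)=e(x/p)$. The discrete Fourier transform is the unitary operator
\[
F[f](w)=\frac1{\sqrt p}\sum_{t\in\F_p}\psi(wt)f(t)
\]
on the space $\cH$ of complex functions on $\F_p$. Its eigenspaces are large, so an eigenbasis has to be singled out by some further principle. Gurevich, Hadani and Sochen \cite{GHS1} did this by symmetry. Up to a scalar, $F$ belongs to the image of a maximal torus $T_{\mathrm w}\subset SL_2(\F_p)$ under the Weil representation, and the character vectors of $T_{\mathrm w}$ form the \emph{canonical basis} $\Phi$.

Any maximal torus $T$ gives a decomposition $\cH=\bigoplus\cH_\chi$ of the same kind. By an \emph{oscillator function} we mean a unit vector $\phi\in\cH_\chi$, where $\chi$ is not the quadratic character $\sigma_T$ of $T$. This excludes nothing when $T$ is non-split, and one two-dimensional space when $T$ is split. Oscillator functions serve as signals for radar and communication \cite{GHS2}. They are also the Hecke eigenfunctions of quantized cat maps at prime level \cite{KR}.

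In both subjects one wants to know how closely $\phi$ resembles noise. It is known \cite{GH3,GHS2,Ku} that
\begin{equation}\label{known}
\phi(t)\ll p^{-1/2},\qquad \langle\pi(v)\phi,\phi\rangle\ll p^{-1/2}\quad(v\neq0),
\end{equation}
where $\pi(v)$ is the time-frequency shift by $v\in\F_p^2$. Thus $\sqrt p\,\phi$ is a bounded sequence. Its Fourier transform is a sequence of the same type, so the P\'olya--Vinogradov method bounds its sum over an interval of length $N\le p$ by $O(\sqrt p\log p)$. This says nothing when $N\le\sqrt p$.

The length $\sqrt p$ has a special meaning for the DFT. It is the width of the Gaussian fixed by $F$, and hence of a window which resolves time and frequency equally well. It is also the scale of the Hermite-like eigenvectors \cite{G,M}. The estimates (\ref{known}) do not prevent a function from looking like a pure tone through such a window (see Remark \ref{barrier}).

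\subsection{Main results of this paper}

We prove that an oscillator function never looks like a tone, or like a chirp, at this scale. For every maximal torus, every oscillator function $\phi$, every interval $I$ of $N\le p$ integers and all real $\alpha,\beta$, we show (Theorem \ref{main}) that
\begin{equation}\label{intro1}
\sum_{t\in I}\sqrt p\,\phi(t)\,e(\alpha t^2+\beta t)\ \ll_\eps\ N^{1/2}\,p^{\frac14-\frac1{240}+\eps}.
\end{equation}
This saves a power of $p$ as soon as $N\ge p^{1/2-1/120+\delta}$ with $\delta>0$. It applies to the whole basis $\Phi$ when $p\equiv3\pmod4$, and to all but two of its members when $p\equiv1\pmod 4$.

The result has a counterpart in the time-frequency plane. Let $\gamma$ run over the coherent states, that is, the normalized shifts of the Gaussian. The function $|\langle\phi,\gamma\rangle|^2$ is the spectrogram, or Husimi function, of $\phi$. From (\ref{known}) it is $O(p^{-1/2})$. We obtain (Corollary \ref{husimi})
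\begin{equation}\label{intro2}
\sup_\gamma|\langle\phi,\gamma\rangle|^2\ \ll_\eps\ p^{-\frac12-\frac1{104}+\eps}.
\end{equation}

\subsection{Earlier work on short sums}

The oscillator functions of the diagonal torus are the non-trivial Dirichlet characters. For these, Burgess \cite{B} proved cancellation on intervals of length $p^{1/4+\eps}$, and Heath-Brown and Pierce \cite{HBP} obtained the same range with real polynomial phases. Fouvry, Kowalski, Michel, Raju, Rivat and Soundararajan \cite{FKMRRS} showed that cancellation slightly below $\sqrt p$ passes to Fourier transforms. For a general trace function their method removes the logarithm from the P\'olya--Vinogradov range, but does not go below $\sqrt p$.

These power savings concern the tori which preserve a coordinate axis, namely $2p-1$ of the $p^2$ maximal tori, and we do not improve them. The torus $T_{\mathrm w}$ is never of this kind, and neither is any non-split torus. As far as we know, no power saving on arbitrary intervals of length $\sqrt p$ was available in either case.

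\subsection{The role of the torus}

Burgess's argument uses the multiplicativity of a character, which says that the diagonal torus acts on the line by scalings. A non-split torus has no such action on the line. It does act on the time-frequency plane, and we therefore work there.

The square of a Gaussian-weighted version of (\ref{intro1}) is a sum of the ambiguity function $\langle\pi(u)\phi,\phi\rangle$ over an ellipse of area about $p$. This is again exactly the limit of the completion method. We cut the ellipse into short progressions $u+kr$. There are almost $p^2$ pairs $(u,r)$ available, in a space of $p^4$ pairs, and square-root cancellation over that space just fails to be useful. However, the ambiguity function is $T$-invariant, so only the $T$-orbit of $(u,r)$ matters. There are about $p^3$ orbits, and our pairs occupy almost $p^2$ of them (Proposition \ref{count}). The saving comes from the gap between $p^2$ and $p^{3/2}$. The split type of $T$ plays no part.

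\subsection{Generalizations}

The ambiguity function is a trace function evaluated at a binary quadratic form, and our estimate in the plane holds much more generally. Theorem \ref{plane} bounds
\[
\sum_{u\in\Omega}K(P(u))\,e(z\cdot u)
\]
non-trivially on squares $\Omega$ of side $p^{3/8+\eps}$. Here $P$ is any quadratic polynomial modulo $p$ with non-degenerate quadratic part, and $K$ is a trace function satisfying a condition on its monodromy (Definition \ref{adm}).

For a Dirichlet character $K$ and a homogeneous $P$, with $z=0$, the range $p^{1/4+\eps}$ is due to Chang \cite{C} and Heath-Brown \cite{HB}. We take the shift $u+kr$ from \cite{HB}. For characters evaluated at inhomogeneous polynomials see \cite{Chu}. For $P=xy$ and very general $K$, the range $p^{3/8+\eps}$ is contained in the bilinear estimates of Fouvry, Kowalski, Michel and Sawin \cite{FKMS}. We follow their use of Xu's idea \cite{X} for handling complete sums. If $P$ is a fixed definite integral form, $z=0$ and the weight is a function of $P$, the sum is a twist of the coefficients of a theta series and belongs to the automorphic theory of \cite{FKM}. For (\ref{intro1}) we need uniformity in both $P$ and $z$.

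\subsection{Structure of the paper}

We first recall the Weil representation and compute the ambiguity function of a character vector. We then describe the class of sheaves which we can treat, and prove the estimate in the plane. From it we deduce the bound for short sums attached to an arbitrary maximal torus. The last subsection specializes the results to the DFT.

\section{Short Sums of Oscillator Functions}

Functions on $\F_p$ are regarded as periodic functions on $\Z$. For a real vector or matrix, $|\cdot|$ is the largest absolute value of an entry. The number $\eps>0$ is arbitrary and may change from line to line. Implied constants depend only on $\eps$ and, where these occur, on an integer $m$ and a bound $c$ for a conductor. All our estimates are trivial for bounded $p$, so we assume that $p$ is large in terms of these parameters.

\subsection{The Weil representation}

Let $V=\F_p^2$, with $\omega((h,\xi),(h',\xi'))=h\xi'-\xi h'$. The Heisenberg operators are
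\[
\pi(h,\xi)[f](t)=\psi\left(\xi t+\tfrac12h\xi\right)f(t+h),
\]
where $\frac12$ is taken in $\F_p$. The Weil representation $\rho$ of $Sp=SL_2(\F_p)$ is the unitary representation on $\cH$ with $\rho(g)\pi(v)\rho(g)^{-1}=\pi(gv)$. Let $\sigma$ be the Legendre character. If $g-I$ is invertible, then by \cite{GH1}
\begin{equation}\label{trace}
\mathrm{Tr}(\rho(g)\pi(v))=\sigma(-\det(g-I))\,\psi\left(\tfrac14\omega(\kappa(g)v,v)\right),\qquad \kappa(g)=\frac{g+I}{g-I}.
\end{equation}

\subsection{Tori and ambiguity functions}

A maximal torus $T\subset Sp$ is the centralizer of an invertible matrix $J$ of trace zero. Write $J^2=D\cdot I$. Then $T$ is cyclic of order $p-\sigma(D)$, and it is split exactly when $\sigma(D)=1$. It is the special orthogonal group of
\begin{equation}\label{form}
Q(v)=\tfrac14\omega(Jv,v).
\end{equation}
Every non-degenerate quadratic form on $V$ arises in this way. For $\chi\ne\sigma_T$ the space $\cH_\chi$ is one-dimensional \cite{GH2}.

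The elements of $T\setminus\{I\}$ are
\[
g_t=\frac{tJ+I}{tJ-I},\qquad t\in\F_p,\quad Dt^2\ne1.
\]
For a non-trivial character $\eta$ of $T$ we put
\[
K_\eta(n)=\frac1{\sqrt p}\sum_{Dt^2\ne1}\eta(g_t)\psi(tn).
\]
Note that $K_\eta(0)=-p^{-1/2}$. The next formula is a standard consequence of (\ref{trace}); compare \cite{GH3}.

\begin{lemma}\label{amb}
Let $\phi\in\cH_\chi$ be an oscillator function, let $A(v)=\langle\pi(v)\phi,\phi\rangle$, and put $\eta=\overline\chi\sigma_T$. For $v\ne0$,
\[
A(v)=\frac{\sigma(D)\sqrt p}{\#T}\,K_\eta(Q(v)).
\]
\end{lemma}

\begin{proof}
The projector onto $\phi$ is $(\#T)^{-1}\sum_g\overline\chi(g)\rho(g)$, and $A(v)$ is the trace of its product with $\pi(v)$. The term $g=I$ vanishes. For the other terms, $\kappa(g_t)=tJ$ and $-\det(g_t-I)=4/(Dt^2-1)$. By (\ref{trace}), it remains to check that
\[
\sigma(Dt^2-1)=\sigma(D)\sigma_T(g_t).
\]
Let $y\mapsto\bar y$ be the involution $J\mapsto-J$ of $\F_p[J]$. The map $y\mapsto y/\bar y$ identifies $\F_p[J]^\times/\F_p^\times$ with $T$, and $\sigma\circ\det$ is the quadratic character of this quotient. Now take $y=tD\cdot I+J$. Then $y/\bar y=g_t$ and $\det y=D(Dt^2-1)$.
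\end{proof}

\subsection{Admissible sheaves}

Fix a prime $\ell\neq p$ and identify $\overline{\mathbb Q}_\ell$ with $\mathbb C$. Let $\cF$ be a lisse sheaf on $\A^1\setminus\Sigma$ over $\F_p$, pure of weight $0$, where $\Sigma$ is finite. Its conductor is the sum of its rank, the number of geometric points of $\Sigma\cup\{\infty\}$, and its Swan conductors. We extend $\cF$ by zero, and write $K$ for its trace function over any extension $\F_q$ of $\F_p$.

We use two results of Deligne \cite{D}. First, the identity component $G^0$ of the geometric monodromy group of $\cF$ is semisimple. Second, if a sheaf of this type over $\F_q$ has no geometric coinvariants, then the sum of its trace function over $\F_q$ is $O(\sqrt q)$, with a constant depending only on the conductor. We refer to the latter as the Riemann Hypothesis.

The monodromy group acts on $\mathfrak g=\mathrm{Lie}\,G^0$. This defines the \emph{adjoint sheaf} $\cG\subset\cF\otimes\cF^\vee$.

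\begin{definition}\label{adm}
The sheaf $\cF$ is \emph{admissible} if $\mathfrak g$ is simple, $G^0$ acts irreducibly, and $\cG$ is ramified at some point of $\Sigma$.
\end{definition}

For example, the Kloosterman sheaves of rank $r\ge2$ are admissible, since their monodromy is $SL_r$ or $Sp_r$ and they have non-trivial unipotent monodromy at $0$ \cite{Ka1}.

\begin{lemma}\label{sheaf}
For $\eta\neq1$, the restriction of $K_\eta$ to $\F_p^\times$ is the trace function of an admissible sheaf $\cF_\eta$ on $\mathbb G_m$, of rank $2$ and of absolutely bounded conductor. Its geometric and arithmetic monodromy groups are both $SL_2$.
\end{lemma}

\begin{proof}
The function $t\mapsto\eta(g_t)$ is the trace function of a rank one sheaf $\mathcal L$ on $U=\{Dt^2\ne1\}$, obtained from the Lang torsor of the torus. Geometrically, $\mathcal L$ is a non-trivial Kummer sheaf in the coordinate $(t\sqrt D+1)/(t\sqrt D-1)$. It is tamely ramified at the two missing points of $\A^1$ and unramified at $\infty$.

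By \cite[\S7.3]{Ka2}, its Fourier transform is a geometrically irreducible middle extension sheaf, pure of weight $1$ where it is lisse. Its conductor is bounded \cite[Prop.~8.2]{FKM}. Its stalk at $n$ is $H^1_c(U_{\overline{\F}_p},\mathcal L\otimes\mathcal L_{\psi(nt)})$. The Euler--Poincar\'e formula shows that this has dimension $2$ for $n\ne0$ and dimension $1$ for $n=0$. A constant twist by $-p^{-1/2}$ gives a middle extension with trace function $K_\eta$, whose restriction $\cF_\eta$ to $\mathbb G_m$ is lisse of weight $0$.

Since $K_\eta(0)=-p^{-1/2}$, the inertia invariants at $0$ have weight $-1$. If inertia acted through a finite group they would have weight $0$, by \cite[1.8.4]{D}. Hence its image contains a non-trivial unipotent element. It follows that the semisimple group $G^0\subset GL_2$ is $SL_2$, and that $\cG$ is ramified at $0$.

Finally, $g_{-t}=g_t^{-1}$, so the trace function is real over every $\F_q$. Thus $\cF_\eta$ is arithmetically self-dual. The pairing is $SL_2$-invariant, hence alternating, and the arithmetic monodromy group lies in $SL_2$.
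\end{proof}

\subsection{Trace functions of a quadratic polynomial}

\begin{theorem}\label{plane}
Let $K$ be the trace function of an admissible sheaf of conductor at most $c$. Let $P\in\F_p[x,y]$ have degree two and non-degenerate quadratic part. Let $\Omega\subset\R^2$ be a convex set contained in an axis-parallel square of side $N$, where $1\le N\le\sqrt p$. Then for every integer $m\ge1$ and every $z\in\R^2$,
\[
\sum_{u\in\Omega\cap\Z^2}K(P(u))\,e(z\cdot u)\ \ll_{c,m,\eps}\ N^2p^\eps\left(\frac{p^{3/2+1/m}}{N^4}\right)^{1/(6m+2)}.
\]
\end{theorem}

A level set of $P$ has $O(N)$ points in $\Omega$. The estimate therefore remains true if $K$ is given any bounded values on $\Sigma$. In particular it applies to $K_\eta$.

The proof needs a mean value estimate over quadratic polynomials in one variable, and a count of $T$-orbits. We treat these in turn.

\subsubsection{Sums of products}

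Let $\cP\subset\A^3$ be the open set of polynomials $f(x)$ of degree exactly two whose critical value is not in $\Sigma$. Put $\psi_q=\psi\circ\mathrm{Tr}_{\F_q/\F_p}$. For $\mathbf f\in\cP(\F_q)^{2m}$ let
\[
K_{\mathbf f}(x)=\prod_{j=1}^mK(f_j(x))\overline{K(f_{m+j}(x))}.
\]
The following lemma is a version of the Goursat--Kolchin--Ribet criterion \cite[\S1.8]{Ka2}.

\begin{lemma}\label{products}
For every finite extension $\F_q$ of $\F_p$, all but $O(q^{3m})$ tuples $\mathbf f\in\cP(\F_q)^{2m}$ satisfy
\[
\sum_{x\in\F_q}K_{\mathbf f}(x)\psi_q(\xi x)\ll\sqrt q\qquad\text{for all }\xi\in\F_q.
\]
\end{lemma}

\begin{proof}
Say that $f_1,f_2\in\cP$ are \emph{linked} if $f_1^*\cG$ and $f_2^*\cG$ are geometrically isomorphic on a dense open set. This is an equivalence relation.

\emph{Step 1: each class has $O(1)$ elements.} Let $\Sigma_0\subset\Sigma$ be the non-empty set where $\cG$ is ramified. A polynomial $f\in\cP$ is \'etale above $\Sigma$. Hence the finite singularities of $f^*\cG$ are exactly the $2\#\Sigma_0$ points of $f^{-1}(\Sigma_0)$, and their mean is the critical point of $f$. So linked polynomials $f_1,f_2$ have the same critical point. It follows that $f_2=a\circ f_1$ for an affine map $a$, and that $a(\Sigma_0)=\Sigma_0$. If $\#\Sigma_0\ge2$, this leaves $O(1)$ choices for $a$.

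Otherwise we may translate so that $\Sigma_0=\{0\}$. Then $\cG$ extends to a lisse sheaf on $\mathbb G_m$, and $a$ is a dilation, of some order $d$ prime to $p$. The sheaf $\cG$ is geometrically irreducible because $\mathfrak g$ is simple. Pushing the isomorphism $f_1^*\cG\simeq f_1^*a^*\cG$ forward by $f_1$, we see that $a^*\cG$ is isomorphic to $\cG$ or to its twist by the quadratic sheaf of the cover $f_1$. That twist is ramified at the critical value of $f_1$, which is non-zero, whereas $a^*\cG$ is not. Hence $a^*\cG\simeq\cG$.

An irreducible sheaf invariant under a cyclic covering group descends, so $\cG$ is a pullback by $x\mapsto x^d$. Thus $d$ divides $\mathrm{Swan}_0\,\cG+\mathrm{Swan}_\infty\,\cG$. This number is $O(1)$. It is non-zero, because the tame fundamental group of $\mathbb G_m$ is abelian and $\cG$ is irreducible of rank at least $3$. So $d=O(1)$, and again there are $O(1)$ choices for $a$.

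\emph{Step 2: the estimate holds if some $f_j$ is linked to no $f_i$ with $i\ne j$.} Let $\mathfrak h\subset\mathfrak g^{2m}$ be the Lie algebra of the geometric monodromy group of $\bigoplus_if_i^*\cF$. Pullback by $f_i$ does not change $G^0$, so each projection $\mathrm{pr}_i:\mathfrak h\to\mathfrak g$ is onto. Hence $\mathfrak h$ is semisimple, and $\mathrm{pr}_i$ kills all its simple ideals except one, say $\mathfrak h_i$.

The geometric fundamental group acts on $\mathfrak h/\ker\mathrm{pr}_i$, and this representation is $f_i^*\cG$. So $\mathfrak h_i=\mathfrak h_j$ implies that $f_i$ and $f_j$ are linked. Under our assumption, $\mathfrak h_j$ therefore acts only on the $j$-th factor of the tensor product whose trace function is $K_{\mathbf f}$. It acts there irreducibly and non-trivially, so the tensor product has no $\mathfrak h$-coinvariants. Its twist by $\mathcal L_{\psi_q(\xi x)}$, a sheaf with finite monodromy, then has no geometric coinvariants. The Riemann Hypothesis gives the estimate.

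The entries of any remaining tuple lie in at most $m$ classes. By Step 1 there are $O(q^{3m})$ such tuples.
\end{proof}

\subsubsection{Stratification by moments}

We use the complexity of $\ell$-adic complexes defined in \cite[\S\S6--7]{SFFK}, through the following properties. On the line it is bounded in terms of the conductor. It stays bounded under duals and tensor products, and under pullback and direct image with compact support, provided the varieties and maps are given by boundedly many polynomials of bounded degree in boundedly many variables. A complex of bounded complexity on $\A^n$ has stalks of bounded dimension. Its cohomology sheaves are lisse on the strata of a partition of $\A^n$ into $O(1)$ smooth irreducible subvarieties whose closures have bounded degree.

The next lemma is Xu's principle \cite{X}, in the generality of \cite[Thm.~2.4]{FKMS}. We recall the argument.

\begin{lemma}\label{strat}
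Let $S$ be the trace function of a complex of bounded complexity on $\A^n_{\F_p}$, mixed of integral weights, with $n$ bounded. Suppose that
\[
\sum_{\mathbf k\in\F_q^n}|S(\mathbf k)|^{2m}\ll q^{\mu}
\]
for all finite extensions $\F_q$. Then for every integer $w$ there is a closed subvariety $Z_w\subset\A^n$, of bounded degree and of dimension at most $\mu-mw$, such that $S(\mathbf k)\ll p^{(w-1)/2}$ for $\mathbf k\in\F_p^n\setminus Z_w$.
\end{lemma}

\begin{proof}
On a stratum $Y$, write the alternating sum of the cohomology sheaves as $\sum a_i[\mathcal E_i]$, with distinct arithmetically irreducible lisse sheaves $\mathcal E_i$ and non-zero integers $a_i$. If this sum is empty, then $S=0$ on $Y$. Otherwise each $\mathcal E_i$ is pure of integral weight, and we let $w_Y$ be the largest of these weights. Then $S\ll p^{w_Y/2}$ on $Y(\F_p)$.

By the trace formula and Deligne's bounds, for $q=p^\nu$ and $\nu\to\infty$,
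\[
q^{-\dim Y-w_Y}\sum_{\mathbf k\in Y(\F_q)}|S(\mathbf k)|^2=\sum_{|\lambda|=1}c_\lambda\lambda^\nu+o(1).
\]
The sum over $\lambda$ is finite, and $c_1$ is the sum of $a_i^2$ over the constituents of weight $w_Y$. The mean over $\nu$ is therefore positive, so the left side is bounded below along a sequence of $\nu$. H\"older's inequality now gives $\dim Y+mw_Y\le\mu$. We take $Z_w$ to be the union of the closures of the strata with $w_Y\ge w$.
\end{proof}

\subsubsection{A mean value estimate}

For an integer $B$ and a polynomial $f$, put
\[
M(f)=\max_{\theta\in\R}\Big|\sum_{k=1}^BK(f(k))\,e(k\theta)\Big|.
\]

\begin{proposition}\label{mean}
Let $l=3m+1$ and $p^{1/(2m)}\le B<p/2$. Then
\[
\sum_{f\in\cP(\F_p)}M(f)^{2l}\ll p^{3/2}B^{2l}.
\]
\end{proposition}

\begin{proof}
Let $\Lambda\subset\A^{2l}$ be the hyperplane $k_1+\dots+k_l=k_{l+1}+\dots+k_{2l}$. We identify it with $\A^n$, $n=6m+1$, by dropping the last coordinate. For $\mathbf k\in\Lambda(\F_q)$ let
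\[
S(\mathbf k)=\sum_{f\in\cP(\F_q)}\prod_{i=1}^lK(f(k_i))\overline{K(f(k_{l+i}))}.
\]
If a trigonometric polynomial $\tau$ has frequencies in $[1,B]$, then $\tau^l$ has at most $lB$ frequencies, so $\max|\tau|^{2l}\le lB\int_0^1|\tau|^{2l}$. Consequently, with $q=p$,
\begin{equation}\label{expand}
\sum_{f\in\cP(\F_p)}M(f)^{2l}\le lB\sum_{\mathbf k\in[1,B]^n}|S(\mathbf k)|.
\end{equation}

The function $S$ is the trace function of a direct image with compact support along $\cP\times\Lambda\to\Lambda$. This complex has bounded complexity and is mixed of integral weights. Expanding the power and detecting $\Lambda$ by additive characters gives
\[
\sum_{\mathbf k\in\Lambda(\F_q)}|S(\mathbf k)|^{2m}
=\sum_{\mathbf f\in\cP(\F_q)^{2m}}\frac1q\sum_{\xi\in\F_q}\Big|\sum_{x\in\F_q}K_{\mathbf f}(x)\psi_q(\xi x)\Big|^{2l}.
\]
The tuples which satisfy the estimate of Lemma \ref{products} contribute $O(q^{6m+l})$. For each of the others, Parseval's identity and the trivial bound show that the average over $\xi$ is $O(q^{2l-1})$. They contribute $O(q^{3m+2l-1})$. Both exponents equal $9m+1=n+3m$.

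Lemma \ref{strat} now gives $Z_4,Z_5,Z_6$, of codimensions at least $m,2m,3m$. A variety of bounded degree and dimension $d$ has $O(B^d)$ points in $[1,B]^n$ \cite[Lemma~1.7]{X}. On $Z_6$ we use the trivial bound $S\ll p^3$. Thus
\[
\sum_{\mathbf k\in[1,B]^n}|S(\mathbf k)|\ll B^n\left(p^{3/2}+\frac{p^2}{B^{m}}+\frac{p^{5/2}}{B^{2m}}+\frac{p^3}{B^{3m}}\right)\ll B^np^{3/2}.
\]
Since $n+1=2l$, the proposition follows from (\ref{expand}).
\end{proof}

\subsubsection{Orbits of short vectors}

We next show that a torus rarely carries one pair of short vectors to another. Related counts appear in \cite[Lemma~6]{HB} and \cite{Ko}. Here we use that $T$ preserves area, which allows us to lift its elements to $SL_2(\mathbb Q)$.

\begin{proposition}\label{count}
Let $T$ be a maximal torus with form $Q$. Let $1\le H\le N$ and $NH\le p/100$. Consider the quadruples $v,r,v',r'\in\Z^2$ with
\[
|v|,|v'|\le2N,\qquad |r|,|r'|\le H,\qquad Q(r)\not\equiv0\pmod p,
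\]
for which some $g\in T$ satisfies $gv\equiv v'$ and $gr\equiv r'\pmod p$. Their number is $O(p^\eps N^2H^2)$.
\end{proposition}

\begin{proof}
The determinants of the matrices $(v\ r)$ and $(v'\ r')$ are congruent modulo $p$ and at most $4NH$ in absolute value. They are therefore equal. Call their common value $n$.

Suppose first that $n=0$. For each $r$ there are $O(H)$ vectors $r'$ with $Q(r')\equiv Q(r)$. The pair $(r,r')$ determines $g$, since $T$ acts freely on $V\setminus\{0\}$. There are $O(N)$ vectors $v$ parallel to $r$, and then $v'$ is determined. This gives $O(NH^3)$ quadruples, which is acceptable.

Now let $n\ne0$. Write
\[
(v'\ r')(v\ r)^{-1}=X/d\in SL_2(\mathbb Q),
\]
where $d\ge1$ is the least common denominator. Then $d$ divides $n$, and $X$ is a primitive integer matrix with
\[
\det X=d^2,\qquad |X|\le4NH,\qquad X\equiv dg\pmod p.
\]

\emph{The quadruples with a given $X$.} The elementary divisors of $X$ are $1$ and $d^2$. So the lattice $\Gamma=\{y\in\Z^2:Xy\in d\Z^2\}$ has index $d$. Both $v$ and $r$ lie in $\Gamma$ and in the symmetric convex body
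\[
C=\{y\in\R^2:\ |y|\le2N,\ |Xy|\le2Nd\}.
\]
The row of $X$ containing its largest entry confines $C$ to a strip, so $C$ has area $O(N^2d/|X|)$. Since $C$ contains two independent vectors of $\Gamma$, it contains $O(\mathrm{area}(C)/d)$ points of $\Gamma$. There are thus $O(N^2/|X|)$ choices for $v$ and $O(H^2)$ for $r$. These determine $v'$ and $r'$, so $X$ accounts for $O(N^2H^2/|X|)$ quadruples.

\emph{The matrices with $|X|\le L$, where $1\le L\le8NH$.} Write $X=(x_{ij})$. Modulo $p$ it commutes with $J$, so for some $\lambda\in\F_p$,
\[
(x_{11}-x_{22},\,x_{12},\,x_{21})\equiv\lambda\,(2J_{11},\,J_{12},\,J_{21}).
\]
One fixed coordinate on the left determines $\lambda$. It then determines all three, as they are smaller than $p/2$ in absolute value. So there are $O(L)$ possible triples. For each of them, put $\Delta=(x_{11}-x_{22})^2+4x_{12}x_{21}$. Then
\[
(\mathrm{Tr}\,X-2d)(\mathrm{Tr}\,X+2d)=\Delta,\qquad \Delta\equiv4\lambda^2D\pmod p.
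\]
If $\Delta\ne0$, the divisor bound leaves $O(p^\eps)$ values of $\mathrm{Tr}\,X$, and hence of $X$. If $\Delta=0$, then $\lambda=0$, the triple vanishes and $X=\pm I$. In all there are $O(p^\eps L)$ matrices.

Summing over dyadic ranges of $|X|$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{plane}}

After translating $\Omega$ by an integer vector, we may assume that $P=Q+c_0$, with $Q$ as in (\ref{form}). We may also assume that $N^4>p^{3/2+1/m}$, since otherwise the claim is trivial. This forces $m\ge3$. Put
\[
B=\lceil p^{1/(2m)}\rceil,\qquad H=\lfloor N/B\rfloor,\qquad R=\{r\in[1,H]^2\cap\Z^2:\ Q(r)\not\equiv0\}.
\]
For large $p$ we have $H\asymp N/B$, $\#R\asymp H^2$ and $NH\le p/100$.

Let $\mathcal S$ be the sum to be estimated. Replace $u$ by $u+kr$, and average over $r\in R$ and $1\le k\le B$. The new variable $u$ lies in a square $\Omega^*$ of side $2N$. By convexity, the condition $u+kr\in\Omega$ restricts $k$ to an interval. We remove it by Fourier expansion, at the cost of a logarithm. Writing $f_{u,r}(k)=P(u+kr)$, we obtain
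\begin{equation}\label{shift}
\mathcal S\ll\frac{\log p}{BH^2}\sum_{r\in R}\ \sum_{u\in\Omega^*\cap\Z^2}M(f_{u,r}).
\end{equation}

Call $(u,r)$ \emph{regular} if $\omega(u,r)\not\equiv0$ and $f_{u,r}\in\cP$. The leading coefficient of $f_{u,r}$ is $Q(r)$. Its critical value is
\[
c_0+\det(Q)\,\omega(u,r)^2/Q(r),
\]
where $\det(Q)\neq0$ is the determinant of the Gram matrix. So for each $r$, the irregular $u$ lie on $O(1)$ lines modulo $p$. There are $O(N)$ of them, and the irregular pairs contribute $O(N\log p)$ to (\ref{shift}).

Let $\nu(f)$ be the number of regular pairs with $f_{u,r}=f$. Clearly $\sum\nu(f)\ll N^2H^2$. We claim that
\begin{equation}\label{energy}
\sum_f\nu(f)^2\ll p^\eps N^2H^2.
\end{equation}
A regular pair is a basis of $V$, and $f_{u,r}$ determines its Gram matrix. The pairs counted by $\nu(f)$ therefore lie in one orbit of the orthogonal group of $Q$, and hence in at most two orbits of $T$. So the left side of (\ref{energy}) is at most twice the number of $(u,r,u',r')$ with $gu\equiv u'$ and $gr\equiv r'$ for some $g\in T$. Fix $r$ and $r'$, which fixes $g$. Subtracting one solution $(u,u')$ from all the others gives pairs $(v,v')$ with $|v|,|v'|\le2N$ and $gv\equiv v'$. Now (\ref{energy}) follows from Proposition \ref{count}.

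By H\"older's inequality and Proposition \ref{mean}, with $l=3m+1$,
\begin{align*}
\sum_{f\in\cP(\F_p)}\nu(f)M(f)&\le\Big(\sum\nu(f)\Big)^{1-\frac1l}\Big(\sum\nu(f)^2\Big)^{\frac1{2l}}\Big(\sum M(f)^{2l}\Big)^{\frac1{2l}}\\
&\ll p^\eps BN^2H^2\left(\frac{p^{3/2}}{N^2H^2}\right)^{\frac1{2l}}.
\end{align*}
We insert this in (\ref{shift}) and use $H^2\asymp N^2p^{-1/m}$. This gives the asserted bound, which also dominates $N\log p$. \qed

\subsection{Short sums associated to a maximal torus}

For real $t_0,\alpha,\beta$ and $1\le N\le p$, consider the Gaussian window
\[
W(t)=\exp\left(-\pi(t-t_0)^2/N^2\right)e(\alpha t^2+\beta t).
\]

\begin{theorem}\label{main}
Let $T\subset SL_2(\F_p)$ be any maximal torus, let $\chi\ne\sigma_T$, and let $\phi\in\cH_\chi$ be a unit vector. The following estimates hold for $1\le N\le p$ and all real $t_0,\alpha,\beta$, with constants depending only on $\eps$.
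\begin{enumerate}
\item We have
\[
\sum_{t\in\Z}\sqrt p\,\phi(t)W(t)\ll N^{1/2}p^{\frac14-\frac1{240}+\eps}.
\]
If $N=\sqrt p$ and $\alpha=0$, then $\frac1{240}$ may be replaced by $\frac1{208}$.
\item For every interval $I$ of $N$ consecutive integers,
\[
\sum_{t\in I}\sqrt p\,\phi(t)\,e(\alpha t^2+\beta t)\ll N^{1/2}p^{\frac14-\frac1{240}+\eps}.
\]
\end{enumerate}
\end{theorem}

\subsubsection{Passage to the time-frequency plane}

To the window $W$ we attach the positive definite real form
\[
E(h,\xi)=\frac{h^2}{N^2}+N^2\left(\frac\xi p-2\alpha h\right)^2,
\]
of determinant $p^{-2}$, and the vector $z_0=(\beta+2\alpha t_0,\,-t_0/p)$.

\begin{lemma}\label{identity}
For $\phi\in\cH$ and $A(u)=\langle\pi(u)\phi,\phi\rangle$,
\[
\Big|\sum_{t\in\Z}\phi(t)W(t)\Big|^2=\frac N{\sqrt2\,p}\sum_{u=(h,\xi)\in\Z^2}(-1)^{h\xi}A(u)\,e(z_0\cdot u)\,e^{-\pi E(u)/2}.
\]
\end{lemma}

\begin{proof}
The left side is $\sum_{h,t}\phi(t+h)\overline{\phi(t)}\,W(t+h)\overline{W(t)}$. Fourier inversion on $\F_p$ gives
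\[
\phi(t+h)\overline{\phi(t)}=\frac1p\sum_{\xi\bmod p}\psi\left(-\tfrac12h\xi\right)A(h,\xi)\,e(-\xi t/p).
\]
Poisson summation in $t$ extends $\xi$ to all of $\Z$ and replaces the sum over $t$ by
\[
\int_\R W(t+h)\overline{W(t)}\,e(-\xi t/p)\,dt=\frac N{\sqrt2}\,e\Big(\frac{h\xi}{2p}\Big)\,e(z_0\cdot u)\,e^{-\pi E(u)/2}.
\]
The inverse of $2$ in $\F_p$ is $(p+1)/2$, so $\psi(-\frac12h\xi)\,e(h\xi/2p)=(-1)^{h\xi}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}

The sign in Lemma \ref{identity} is a combination of four linear phases, since
\[
2(-1)^{h\xi}=1+(-1)^h+(-1)^\xi-(-1)^{h+\xi}.
\]
As $1\le N\le p$, the sum of $e^{-\pi E(u)/2}$ over $p\Z^2$ is $O(1)$. At all other points we apply Lemma \ref{amb}. Decomposing the Gaussian weight into its level sets, we get
\begin{equation}\label{reduce}
\Big|\sum_t\sqrt p\,\phi(t)W(t)\Big|^2\ll N+\frac N{\sqrt p}\int_0^\infty\mathcal Z(s)e^{-\pi s/2}\,ds,
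\end{equation}
where
\[
\mathcal Z(s)=\max_{z\in\R^2}\Big|\sum_{E(u)\le s}K_\eta(Q(u))\,e(z\cdot u)\Big|.
\]
We will show that
\begin{equation}\label{goal}
\mathcal Z(s)\ll(1+s)\,p^{1-\frac1{120}+\eps}.
\end{equation}

Choose a basis of $\Z^2$ which is reduced for $E$. In the new coordinates $Q$ is still non-degenerate, and
\[
E(x,y)\asymp\frac{x^2}{N_1^2}+\frac{y^2}{N_2^2},\qquad N_1\le N_2,\qquad N_1N_2=p.
\]
From its definition, $E\ge p^{-2}$ on $\Z^2\setminus\{0\}$. Hence $N_2\ll p$ and $1\ll N_1\le\sqrt p$. There are two cases.

\begin{itemize}
\item Suppose that $N_1\ge p^{1/2-1/120}$. Cover the ellipse $E\le s$ by $O((1+s)N_2/N_1)$ disjoint half-open squares of side $N_1$. By Lemma \ref{sheaf}, we may apply Theorem \ref{plane} with $m=4$ to each of the resulting convex pieces. This gives
\begin{equation}\label{round}
\mathcal Z(s)\ll(1+s)\,p^{1+\eps}\left(p^{7/4}/N_1^4\right)^{1/26}.
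\end{equation}
Here $p^{7/4}/N_1^4\le p^{-13/60}$, and (\ref{goal}) follows.

\item Suppose that $N_1<p^{1/2-1/120}$. For every fixed $x$ and every $b\in\F_p$,
\[
\sum_{y\in\F_p}K_\eta(Q(x,y))\psi(by)\ll\sqrt p.
\]
Indeed, if $y\mapsto Q(x,y)$ is non-constant, then the pullback of $\cF_\eta$ has monodromy $SL_2$ and the Riemann Hypothesis applies. If it is constant, then it is zero by non-degeneracy, and we use $K_\eta(0)=-p^{-1/2}$. By completion, the sum over at most $p$ consecutive values of $y$, with any real linear phase, is $O(\sqrt p\log p)$. The lattice points of the ellipse can be divided into $O((1+s)N_1)$ such segments. Hence $\mathcal Z(s)\ll(1+s)N_1\sqrt p\log p$, and (\ref{goal}) follows again.
\end{itemize}

Inserting (\ref{goal}) in (\ref{reduce}) proves the first estimate. If $N=\sqrt p$ and $\alpha=0$, then $E=(h^2+\xi^2)/p$ and we can take $N_1=\sqrt p$. In this case (\ref{round}) saves $p^{-1/104}$, which gives the exponent $\frac1{208}$.

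For the second part, let $t_0$ be the midpoint of $I$. The sequence
\[
b(t)=1_I(t)\exp\left(\pi(t-t_0)^2/N^2\right)
\]
is bounded, has bounded variation and is supported on $N$ points. So $b(t)=\int_{-1/2}^{1/2}\hat b(\theta)e(\theta t)\,d\theta$ with $\hat b(\theta)\ll\min(N,|\theta|^{-1})$. The sum over $I$ equals $\sum_t\sqrt p\,\phi(t)b(t)W(t)$. We apply the first part with $\beta+\theta$ in place of $\beta$, and use $\int|\hat b|\ll\log2N$. \qed

\subsubsection{The Husimi function and the ambiguity function}

The coherent states are the unit vectors
\[
\gamma_{t_0,\beta}(t)=C\sum_{x\equiv t\ (\mathrm{mod}\ p)}e^{-\pi(x-t_0)^2/p}\,e(\beta x),\qquad t_0,\beta\in\R,
\]
where the normalizing constant satisfies $C\asymp p^{-1/4}$. The case $N=\sqrt p$, $\alpha=0$ of Theorem \ref{main} reads as follows.

\begin{corollary}\label{husimi}
Every oscillator function $\phi$ satisfies
\[
\sup_{t_0,\beta}|\langle\phi,\gamma_{t_0,\beta}\rangle|^2\ll_\eps p^{-\frac12-\frac1{104}+\eps}.
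\]
\end{corollary}

Theorem \ref{plane} also determines the distribution of the ambiguity function on small squares.

\begin{corollary}
Fix $\delta>0$. For each $p$ choose an oscillator function $\phi$ and an axis-parallel square $\Omega$ with side between $p^{3/8+\delta}$ and $\sqrt p$. As $p\to\infty$, the numbers $\sqrt p\,\langle\pi(u)\phi,\phi\rangle$, $u\in\Omega\cap\Z^2$, become equidistributed for the measure $\frac1{2\pi}\sqrt{4-x^2}\,dx$ on $[-2,2]$.
\end{corollary}

\begin{proof}
The points with $Q(u)\equiv0$ form a vanishing proportion of $\Omega$. By Lemma \ref{sheaf}, each $\mathrm{Sym}^j\cF_\eta$ with $j\ge1$ is admissible, with conductor bounded in terms of $j$. Apply Theorem \ref{plane} to these sheaves, with $z=0$ and $m>1/\delta$. Weyl's criterion on $SU(2)$ shows that the values $K_\eta(Q(u))$ follow the stated law. This law is symmetric, so Lemma \ref{amb} finishes the proof.
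\end{proof}

\subsection{The canonical eigenfunctions of the discrete Fourier transform}

We now take
\[
J=\mathrm w=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad D=-1,\qquad Q(h,\xi)=\tfrac14(h^2+\xi^2).
\]
The operator $F$ is a scalar multiple of $\rho(\mathrm w)$, and $\Phi$ consists of character vectors of the centralizer $T_{\mathrm w}$ \cite{GHS1}.

\begin{itemize}
\item If $p\equiv3\pmod4$, the torus is non-split and its quadratic character does not occur in $\cH$. Theorem \ref{main} and both corollaries hold for all $p$ members of $\Phi$.
\item If $p\equiv1\pmod4$, the torus is split, and they hold for the $p-2$ members outside the space of the quadratic character. That space is spanned by the two chirps $\psi(\pm\frac12jt^2)$, where $j^2=-1$ in $\F_p$. A suitable $\alpha$ cancels such a chirp completely, so the exception in Theorem \ref{main} is necessary.
\end{itemize}

We can also compare $\Phi$ with the eigenvectors coming from the real harmonic oscillator. Let $H_n$ be the $n$-th Hermite polynomial. Then
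\[
h_n(t)=p^{-1/4}\sum_{x\equiv t\ (\mathrm{mod}\ p)}H_n\left(x\sqrt{2\pi/p}\right)e^{-\pi x^2/p}
\]
is an eigenvector of $F$ \cite{M}, of norm $\asymp_n1$ for large $p$. The estimates (\ref{known}) give $\langle\phi,h_n\rangle\ll_n p^{-1/4}$. Cutting $\Z$ into intervals of length $\lceil\sqrt p\rceil$ and applying Theorem \ref{main} with partial summation, we obtain
\[
\langle\phi,h_n\rangle\ll_{n,\eps}p^{-\frac14-\frac1{240}+\eps}
\]
for every oscillator function $\phi\in\Phi$.

\begin{remark}\label{barrier}
No such saving follows from (\ref{known}) and the eigenvalue equation alone. Take an oscillator function $\phi\in\Phi$ with $F\phi=\phi$, and put $\phi'=\phi+p^{-1/4}\gamma_{0,0}$. Then $F\phi'=\phi'$ and $\|\phi'\|=1+o(1)$. Since $\gamma_{0,0}(t)\ll p^{-1/4}$ and $\langle\pi(v)\phi,\gamma_{0,0}\rangle\ll p^{-1/4}$, the vector $\phi'$ satisfies both estimates in (\ref{known}). Nevertheless $|\langle\phi',\gamma_{0,0}\rangle|^2\sim p^{-1/2}$, by Corollary \ref{husimi}.
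\end{remark}

The range in Theorem \ref{main} is still far from the one known for the diagonal torus. Any positive saving in (\ref{goal}) lowers the range by the same exponent, so the method would need square-root cancellation there to reach $p^{1/4}$ with room to spare, and a saving of $p^{-1/4}$ to reach it at all.

\begin{problem}
Do the oscillator functions of a non-split torus have power-saving cancellation on all intervals of length $p^{1/4+\eps}$?
\end{problem}

\end{document}
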